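# Optimal Rates of Stable Extraction of Features from Noisy Contours for the Measure of Informativeness by Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $n$ vertices of a closed plane contour are observed in independent Gaussian noise. We must select $k$ of them so that the true polygon they span keeps as much of the length as possible. We find, up to constant factors, the minimax regret of this choice relative to the best $k$ vertices. The edges are assumed to have lengths comparable to a known $\Delta$, the known noise level satisfies $\Delta\le\sigma\le\Delta n^{3/2}$, and $k$ is at most a small multiple of $n$. Put $\varepsilon=\sigma/(\Delta n^{3/2})$. For convex contours and $k\ge3$ the rate is $\min\{\varepsilon^{2/3},\varepsilon^{1/2}k^{-3/4},\varepsilon^{2/5}k^{-1}\}$. For contours of total curvature at most a fixed $K>2\pi$ and $k\ge 6$ it is $\min\{(\varepsilon^2\log(e+\varepsilon^{-2}k^{-3}))^{1/3},k^{-1}\}$. Both rates are attained by polynomial-time rules, for which the standard deviation of the informativeness obeys the same bound.

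**Keywords:** Image processing, Feature extraction, Measure of informativeness, Polygonal representation, Minimax regret.

## 1 Introduction

A pattern recognition system usually replaces a contour by a small set $A$ of its points. Bronevich and Lepskiy [2] proposed to judge this choice by a monotone measure of informativeness. The main example is the share $\mu(A)$ of the contour length retained by the polygon with vertices in $A$. When the contour is noisy, one wants a representation that is both informative and stable.

Lepskiy studied this problem for additive measures in [7] and for the measure by length in [8]. The latter paper expands the mean and variance of the noisy measure of a fixed set $A$, and proposes to minimize the leading term of the variance. That criterion requires noise much smaller than the distance between neighbouring points. It also depends on the angles and lengths of the unknown noiseless contour. This leaves open how to choose $A$ from the observations, and how much informativeness must be lost in doing so.

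We answer these questions in the minimax sense when the points are spaced evenly up to a constant factor and the noise is at least as large as the spacing. The exact assumptions are in Section 2. Let $\varepsilon$ be the noise level relative to the size of the contour, divided by $\sqrt n$. For convex contours, Theorem 1 shows that the unavoidable loss against the best $k$ points has order

$$\psi_1=\min\{\varepsilon^{2/3},\ \varepsilon^{1/2}k^{-3/4},\ \varepsilon^{2/5}k^{-1}\}. \tag{1}$$

There are three regimes, which meet at $k=\varepsilon^{-2/9}$ and $k=\varepsilon^{-2/5}$. The middle one comes from competition for vertices. Spending about $r$ vertices on several possible positions of uncertain corners reduces the statistical error to $\varepsilon^{2/3}r^{-1/3}$. Withdrawing them from the rest of the contour costs $r/k^3$. Balancing these quantities gives the middle term of (1).

Convex contours have total curvature $2\pi$. If any fixed larger total curvature is allowed and $k\ge6$, Theorem 2 shows that the rate becomes

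$$\psi_2=\min\{(\varepsilon^2\log(e+\varepsilon^{-2}k^{-3}))^{1/3},\ k^{-1}\}. \tag{2}$$

Neither theorem assumes smoothness of the contour.

Without noise, the longest inscribed $k$-gon is a classical object. See Schneider [11] for its extremal length, and [1], [5] for algorithms. Prematilake and Ellingson [10] study the choice of $k$ by the same length criterion empirically.

The closest statistical results known to us concern other targets. Cai, Guntuboyina and Wei [4] estimate a convex set from noisy values of its support function. The classical pointwise and global rates $\varepsilon^{2/3}$ and $\varepsilon^{4/5}$ that appear there are the values of (1) at its two transitions. Cai, Chen and Zhu [3] locate the minimizer of one convex function by dyadic refinement with a stopping rule. The first step of our convex rule is of the same kind. Our lower bounds use the methods of Assouad and Fano [12].

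## 2 Measure of Informativeness by Length and Regret of a Selection Rule

A contour is a cyclic sequence $X=(x_1,\dots,x_n)$ in $\mathbb R^2$, with edges $e_i=x_{i+1}-x_i$. We fix $\Lambda\ge2$ and always assume

$$\Delta\le|e_i|\le\Lambda\Delta .$$

Let $\kappa_i\in[0,\pi]$ be the angle between $e_{i-1}$ and $e_i$. The turning of an arc is the sum of these angles at its interior vertices. We consider two classes.

a) The class $\mathcal C$ consists of contours that go once round a convex polygon with nonempty interior. Zero angles $\kappa_i$ are allowed. In proofs we take the orientation to be counterclockwise.

b) For fixed $K>2\pi$, the class $\mathcal T_K$ consists of contours of total curvature $\sum_i\kappa_i\le K$.

For a set $A$ of indices, $L(A)$ is the length of the closed polygon through $x_i$, $i\in A$, in cyclic order. Let $L$ be the length of $X$. The measure of informativeness by length [2], [8] and its best value on $k$ points are

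$$\mu(A)=L(A)/L,\qquad \mu_k^*=\max_{|A|\le k}\mu(A).$$

The measure is monotone by the triangle inequality.

We observe $y_i=x_i+\sigma\xi_i$, where the $\xi_i$ are independent standard Gaussian vectors. A *selection rule* maps the observations to a set $\hat A$ of at most $k$ indices. It may use $\sigma,\Delta,\Lambda$ and, in case b), $K$. Its *regret* is $\mu_k^*-\mu(\hat A)$. Thus the random variable we study is the true informativeness of the selected set, whereas [8] studies the noisy informativeness of a fixed set. The identity

$$\mathbf E[(\mu_k^*-\mu(\hat A))^2]=(\mu_k^*-\mathbf E[\mu(\hat A)])^2+\mathbf{Var}[\mu(\hat A)] \tag{3}$$

shows that the mean square regret controls informativeness and stability together.

Throughout the paper,

$$\Delta\le\sigma\le\Delta n^{3/2},\qquad 3\le k\le c_0n,\qquad \varepsilon=\frac{\sigma}{\Delta n^{3/2}}, \tag{4}$$

where $c_0>0$ is a sufficiently small constant. In particular, $n$ is large. All constants, including those in $\lesssim$ and $\asymp$, depend only on $\Lambda$ and, in Section 5, on $K$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Running time counts operations on real numbers, including evaluations of elementary functions.

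In the proofs we scale so that $\Delta=1$. Then $L\asymp n$. We use the notation

$$R(A)=L\cdot(\mu_k^*-\mu(A)),\qquad k_*=\varepsilon^{-2/5}\ge1,$$

and the identities $\sigma^{2/3}=n\varepsilon^{2/3}$ and $(\sigma k_*)^{2/3}=n/k_*$.

## 3 Informativeness of a Convex Contour in Terms of Directions

In this section $X\in\mathcal C$.

### 3.1 Fans of Directions

For a finite set $Z$, put $h_Z(u)=\max_{z\in Z}\langle z,u\rangle$. By Cauchy's formula, the perimeter of its convex hull is $P(Z)=\int_{S^1}h_Z(u)\,du$. We identify an index set with its points on $X$, so that $L(A)=P(A)$.

A *fan* is a finite nonempty set $\Pi\subset S^1$. It cuts the circle into arcs $N$, and its *mesh* is their largest length. Let $u_N$ be the midpoint of $N$, and put $g_N=2\sin(|N|/2)\le|N|$. Define

$$D_\Pi(Z)=P(Z)-\sum_Ng_Nh_Z(u_N),\qquad \Psi(e)=|e|-\max_{p\in\Pi}\langle e,p^\perp\rangle,$$

where $\perp$ denotes rotation by $\pi/2$.

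**Lemma 1.** *Let $\Pi$ have mesh at most $\theta$.*

*a) The function $\Psi$ is nonnegative, positively homogeneous and $\theta/2$-Lipschitz. Moreover, $D_\Pi(Z)=\sum\Psi(e)$, summed over the counterclockwise edges of the hull of $Z$.*

*b) For two families $Z=(z_a)$, $Z'=(z'_a)$ and any $s\ge0$,*

$$|D_\Pi(Z)-D_\Pi(Z')|\le4\pi s+\theta\sum_a(|z_a-z'_a|-s)_+ .$$

*Proof.* a) Nonnegativity and homogeneity are clear. Almost everywhere the gradient of $\Psi$ is $e/|e|-p^\perp$, with $p^\perp$ nearest to $e/|e|$. Its norm is at most $\theta/2$.

If $N$ runs from $p$ to $p'$, then $g_Nu_N=p^\perp-p'^\perp$. Choose a vertex $z_N$ extreme in direction $u_N$. Summation by parts gives

$$\sum_Ng_Nh_Z(u_N)=\sum_{p\in\Pi}\langle z_{N^+}-z_{N^-},p^\perp\rangle,$$

where $N^-$ and $N^+$ precede and follow $p$. The vector $z_{N^+}-z_{N^-}$ is the sum of the edges whose outer normals have $p$ as nearest point of $\Pi$, with ties assigned once. This proves the formula.

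b) Moving every point by at most $s$ changes the support function by at most $s$, and hence changes $D_\Pi$ by at most $4\pi s$. In particular, $D_\Pi$ is Lipschitz. Near a configuration in general position, each point enters at most two terms of the sum in a). The gradient in each point therefore has norm at most $\theta$ almost everywhere, so $D_\Pi$ is $\theta$-Lipschitz in each point. Now move all points towards their targets by at most $s$, and complete the moves one at a time. ∎

Put $\delta_j=L-\max_{|A|\le j}L(A)$.

**Lemma 2.** *For $j\ge2$ there is a fan with at most $j$ directions and $D_\Pi(X)\le\delta_j$. For $j\ge3$ we have $\delta_{j-1}-\delta_j\lesssim n/j^3$.*

*Proof.* Let $A$ be optimal, and let $\Pi$ consist of its outer edge normals. Then $D_\Pi(A)=0$ by Lemma 1. Since $h_X\ge h_A$, we get $D_\Pi(X)\le L-L(A)$.

For the second claim we may assume $|A|=j$. By averaging, some vertex has exterior angle $\varphi\le4\pi/j$ and adjacent edges of total length $l\le4L/j$. Deleting it costs at most $l(1-\cos(\varphi/2))\le l\varphi^2/8$. ∎

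### 3.2 Numerical Characteristics of Blocks

The *blocks* of level $j$ are the index sets $\{i: pn2^{-j}<i\le(p+1)n2^{-j}\}$, $0\le p<2^j$. We use the levels $j_0\le j\le\log_2n$, where $j_0$ is the least integer with $2^{j_0}\ge60\Lambda$. A block $I$ has *size* $b_I=n2^{-j}$ and contains between $b_I/2$ and $2b_I$ indices. Its arc has length at most $L/30$.

Let $\bar x_I$ and $\bar y_I$ be the true and observed centroids of $I$. Let $I_{-4},\dots,I_4$ be the nine consecutive blocks of the same level centred at $I_0=I$. Put

$$\tau_I=\sum_{i\in I}\kappa_i,\qquad \tau_I^*=\sum_{|p|\le4}\tau_{I_p},\qquad \rho_I=b_I\tau_I,\qquad \nu_I=\max_{|p|\le4}|\bar y_{I_p}-\bar x_{I_p}|.$$

On each level,

$$\sum_I\tau_I^*=18\pi,\qquad \mathbf P(\nu_I>s)\le9\exp(-b_Is^2/4\sigma^2). \tag{5}$$

Suppose a block $J$, of any level, immediately follows $I$. Let $t$ be the unit direction of the edge joining them. With sums over the edges inside $I\cup J$, we have

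$$\bar x_J-\bar x_I=\sum\lambda_ie_i,\qquad 0<\lambda_i\le1,\qquad \sum\lambda_i=\tfrac12(|I|+|J|), \tag{6}$$

$$\sum\big|e_i-|e_i|t\big|\le2\Lambda(\rho_I+\rho_J). \tag{7}$$

Formula (6) follows by averaging $x_j-x_i$ over $i\in I$ and $j\in J$. Formula (7) holds because the edges in $I$ and $J$ make angles at most $\tau_I$ and $\tau_J$, respectively, with $t$.

We need an observable substitute for $\rho_I$. Let $v_p=\bar x_{I_{p+1}}-\bar x_{I_p}$ for $-4\le p\le3$. Let $\operatorname{pr}$ be the projection onto the disc of radius $b_I/2$ about the origin. Set

$$T_I=\max_{p,q}|\operatorname{pr}v_p-\operatorname{pr}v_q|+\max_p(b_I/2-|v_p|)_+ .$$

Define $\hat T_I$ in the same way from the observed centroids.

**Lemma 3.** *We have $|\hat T_I-T_I|\le6\nu_I$ and $\rho_I\lesssim T_I\lesssim b_I\tau_I^*$.*

*Proof.* Changing each $v_p$ by at most $s$ changes $T_I$ by at most $3s$. This gives the first claim.

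All edges of the nine blocks are within angle $\tau_I^*$ of one unit vector $t$. By (6), each $v_p$ is within $2\Lambda b_I\tau_I^*$ of a vector $M_pt$ with $M_p\ge b_I/2$. The statistic vanishes on such vectors, which gives the upper bound.

For the lower bound we may assume that all $|v_p|\ge b_I/4$, since otherwise $T_I\ge b_I/4\gtrsim\rho_I$. The arc of the nine blocks has length at most $L/3$. The complementary arc is therefore at least twice as long as its chord, and so turns by at least $2\pi/3$. Hence the arc of the nine blocks turns by at most $4\pi/3$.

Lift the edge directions on this arc to nondecreasing real angles. One of the arcs $I_{-4}\cup I_{-3}$ and $I_{-2}\cup I_{-1}$ turns by at most $2\pi/3$. By (6), the corresponding $v_p$ has a direction in the angular range of that arc. Choose $v_q$ on the other side of $I$ in the same way. Their lifted directions differ by a number in $[\tau_I,4\pi/3]$. The angle between them is thus at least $\tau_I/2$, and $|\operatorname{pr}v_p-\operatorname{pr}v_q|\gtrsim b_I\tau_I$. ∎

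The directions in which some point of $I$ is extreme in $X$ form an arc of length $\tau_I$. Put $f_u(i)=h_X(u)-\langle x_i,u\rangle\ge0$ for $u\in S^1$.

**Lemma 4.** *a) If $i_0\in I$ and $f_u(i_0)=0$, then $f_u(i)\le\Lambda\tau_I|i-i_0|$ for $i\in I$.*

*b) If $i$ is a middle index of a block $I$, then $f_u(i)\le4(h_X(u)-\langle\bar x_I,u\rangle)$ for every $u$.*

*Proof.* a) Every edge inside $I$ makes an angle at most $\tau_I$ with the supporting line at $x_{i_0}$.

b) Let $d=f_u(i)>0$. The half-plane $\{z:h_X(u)-\langle z,u\rangle\ge d/2\}$ contains $(x_i+\operatorname{conv}X)/2$. Its intersection with $\operatorname{conv}X$ therefore has perimeter at least $L/2$. This intersection is bounded by a chord and an arc of the contour through $x_i$, so the arc has length at least $L/4$. It must cover all of $I$ on one side of $i$. Thus $f_u\ge d/2$ on at least half of $I$. ∎

## 4 Stable Extraction of Features from a Convex Contour

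### 4.1 The Selection Rule for $k\le k_*$

Put

$$r=\lceil k^{9/4}\varepsilon^{1/2}/4\rceil,\qquad \theta=2\pi/r.$$

Then $r-1<k/4$ and $1\le(\sigma r)^{2/3}\le n$. Let $w$ be the available block size closest in ratio to $(\sigma r)^{2/3}$, and put $\eta=w/r$. Thus

$$w\asymp(\sigma r)^{2/3},\qquad \eta\asymp\sigma/\sqrt w\asymp n\varepsilon^{2/3}r^{-1/3}. \tag{8}$$

The rule has four steps.

1. Start from the blocks of level $j_0$. Split a block into its two children whenever $b_I>w$ and $\hat T_I>\eta$. Call the final blocks *leaves*, and call a leaf *small* if its size is $w$. Let $\hat Z$ be the family of observed centroids of the leaves.

2. Find a fan $\hat\Pi$ minimizing $D_\Pi(\hat Z)$ among the *admissible* fans. These have at most $k-r+1$ directions, mesh at most $\theta$, and polar angles that are multiples of $\theta/n$.

3. For every arc $N$ of $\hat\Pi$, find a leaf $J_N$ maximizing $\langle\bar y_J,u_N\rangle$, and select its middle index.

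4. Let $\Sigma=\sum(\hat T_I+\eta)$ over the small leaves. In each small leaf select $m_I=\lceil r(\hat T_I+\eta)/\Sigma\rceil-1$ evenly spaced indices, or all its indices if $m_I\ge|I|$.

Since $\sum m_I\le r-1$, the selected set $\hat A$ has at most $k$ elements. Step 2 maximizes a sum over consecutive arcs on a grid of $nr$ directions, so dynamic programming solves it in polynomial time.

One random variable will control all the errors:

$$W=1+\sum_{I\text{ visited in Step 1}}(\theta+\tau_I^*)U_I,\qquad U_I=\frac{w^2}{b_I^2}+\frac{\nu_I^4}{\eta^4}.$$

**Lemma 5.** *We have $\|W\|_4\lesssim1$.*

*Proof.* If $b_I=2^lw$, then $\|U_I\|_8\lesssim4^{-l}$ by (5) and (8). By Minkowski's inequality, the terms with weight $\tau_I^*$ contribute $O(\sum_l4^{-l})$.

For the terms with weight $\theta$, call a block *bent* if $T_I>\eta/2$. Call it *regular* if it has level $j_0$ or its parent is bent. These properties are not random. By Lemma 3 and (5), there are $O(2^lw/\eta)=O(2^lr)$ regular blocks of size $2^lw$. They contribute $O(\theta r\sum_l2^{-l})=O(1)$.

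Every other visited block has a largest proper ancestor $J$ that is not bent. This block is regular and was split, so $\nu_J>\eta/12$. If $b_J=2^lw$, this event has probability at most $9e^{-c2^l}$, and $J$ has fewer than $2^{l+1}$ descendants of size at least $w$. By Hölder's inequality, these blocks contribute $O(\theta r\sum_l4^le^{-c2^l/8})=O(1)$. ∎

We record three consequences of the definitions. By Lemma 3 and the stopping condition,

$$\rho_I\lesssim\eta+\nu_I\quad\text{for every leaf that is not small.} \tag{9}$$

The sum of $\rho_I$ over the small leaves is at most $2\pi w=2\pi r\eta$, and $(\nu_I-\eta)_+\le\eta U_I$. Hence, for a large constant $C_1$,

$$\theta\sum_{I\text{ leaf}}\big[(\rho_I-C_1\eta)_++(\nu_I-\eta)_+\big]\lesssim\eta W. \tag{10}$$

Finally, $\hat T_I+\eta\le T_I+7\eta U_I$ on small leaves, so

$$\Sigma\lesssim w+\eta W/\theta\lesssim r\eta W. \tag{11}$$

The next proposition justifies the choice of directions in Step 2.

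**Proposition 1.** *For all fans of mesh at most $\theta$ simultaneously, $|D_\Pi(\hat Z)-D_\Pi(X)|\lesssim\eta W$.*

*Proof.* On the arc of each leaf $I$ there is a point $q_I$ with $|q_I-\bar x_I|\le2\Lambda\rho_I$. This is trivial for a singleton. Otherwise, take a point of the arc with the same coordinate as $\bar x_I$ along one of its edges. The perpendicular coordinate varies by at most $2\Lambda\rho_I$ on the arc. For $Q=(q_I)$, Lemma 1b) and (10) give

$$|D_\Pi(\hat Z)-D_\Pi(Q)|\lesssim\eta W.$$

Let $J$ be the leaf following $I$. Write the arc from $q_I$ to $q_J$ as a sequence of edge pieces $e'_i$. With $t$ as in (7), put

$$d_I=\sum\big|e'_i-|e'_i|t\big|\le2\Lambda(\rho_I+\rho_J).$$

This arc lies within $2d_I$ of its chord. Both $\sum\Psi(e'_i)$ and $\Psi(\sum e'_i)$ are within $\theta d_I/2$ of $\Psi(t)\sum|e'_i|$. By Lemma 1a), replacing the chord by the arc therefore changes $D_\Pi$ by at most $\theta d_I$.

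Make this replacement whenever $d_I>8\Lambda C_1\eta$, and call the resulting inscribed polygon $Q'$. For these arcs,

$$d_I\le4\Lambda\big[(\rho_I-C_1\eta)_++(\rho_J-C_1\eta)_+\big].$$

Thus $|D_\Pi(Q)-D_\Pi(Q')|\lesssim\eta W$ by (10). The remaining arcs are within $O(\eta)$ of their chords. Hence $0\le h_X-h_{Q'}\lesssim\eta$, and $|D_\Pi(Q')-D_\Pi(X)|\lesssim\eta$. ∎

We next show that Steps 3 and 4 find nearly extreme points in the chosen directions.

**Proposition 2.** *For the arcs of $\hat\Pi$, put $G_N=h_X(u_N)-h_{\hat A}(u_N)$. Then $\sum_N|N|G_N\lesssim\eta W^2$.*

*Proof.* Let $I=I_N$ be a leaf containing a point of $X$ extreme in direction $u_N$, and let $J=J_N$. By Lemma 4a) and the choice of $J$,

$$h_X(u_N)-\langle\bar x_J,u_N\rangle\le2\Lambda\rho_I+\nu_I+\nu_J.$$

Lemma 4b) gives $G_N\lesssim\rho_I+\nu_I+\nu_J$. If $I$ is small and $m_I\ge1$, Step 4 and Lemma 4a) also give $G_N\lesssim\rho_I/(m_I+1)$. For every small leaf, including those with $m_I=0$, Lemma 3 and (11) give

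$$\frac{\rho_I}{m_I+1}\lesssim\frac{T_I}{\hat T_I+\eta}\cdot\frac\Sigma r\lesssim(\eta+\nu_I)W.$$

Together with (9), this proves in all cases that

$$G_N\lesssim(\eta+\nu_{I_N})W+\nu_{J_N}. \tag{12}$$

The arcs with $I_N=I$ have their midpoints in an arc of length $\tau_I$. Their total length is at most $\tau_I+\theta$. Therefore

$$\sum_N|N|\nu_{I_N}\le2\pi\eta+\sum_{I\text{ leaf}}(\tau_I+\theta)\eta U_I\lesssim\eta W.$$

It remains to bound the corresponding sum for $J_N$. Let $J^-$ and $J^+$ be the leaves next to a leaf $J$. Let $\chi_J$ be the angle between $\bar y_J-\bar y_{J^-}$ and $\bar y_{J^+}-\bar y_J$, with $\chi_J=2\pi$ if either vector is zero. The directions in which $\bar y_J$ is extreme in $\hat Z$ lie in an arc of length $\chi_J$ or in a pair of antipodal points. So the arcs with $J_N=J$ have total length at most $\chi_J+2\theta$.

By (6) and (7), the vector $\bar y_{J^+}-\bar y_J$ is within $2\Lambda(\rho_J+\rho_{J^+})+\nu_J+\nu_{J^+}$ of a vector of length at least $w/2$ directed along the joining edge. The same holds on the other side of $J$. The two joining edges make an angle at most $\tau_J\le\rho_J/w$. Consequently

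$$\chi_J\lesssim\frac1w\sum_{I\in\{J^-,J,J^+\}}(\rho_I+\nu_I)\lesssim\tau_J^*+\theta+\frac\theta\eta\sum_{I\in\{J^-,J,J^+\}}\nu_I .$$

In the last step we used $\rho_I/w=\tau_I\le\tau_J^*$ for small $I$, and (9) for the others. If $\nu_J>\eta$, then $\nu_J\le\eta U_J$ and $\nu_I\nu_J\le\eta^2(U_I+U_J)$. Hence

$$\sum_N|N|\nu_{J_N}\le2\pi\eta+\sum_{J:\,\nu_J>\eta}(\chi_J+2\theta)\nu_J\lesssim\eta W.$$

Multiplying (12) by $|N|$ and summing finishes the proof. ∎

**Corollary 1.** *If $X\in\mathcal C$ and $k\le k_*$, then $\|R(\hat A)\|_2\lesssim n\psi_1$.*

*Proof.* Since $D_{\hat\Pi}(\hat A)\ge0$, Proposition 2 gives

$$L-L(\hat A)\le D_{\hat\Pi}(X)+C\eta W^2.$$

By Proposition 1, $D_{\hat\Pi}(X)\le D_\Pi(X)+C\eta W$ for every admissible $\Pi$.

Take the fan of Lemma 2 with $j=k-2r+2$, and round its directions to the grid. By Lemma 1a), this costs at most $L\theta/n\lesssim\eta$. Add $r-1$ directions at multiples of $\theta$ from one of its directions. This does not increase $\Psi$, and makes the fan admissible. Since $j>k/2$, Lemma 2 also gives $\delta_j-\delta_k\lesssim(r-1)n/k^3$. Thus

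$$R(\hat A)\lesssim(r-1)n/k^3+\eta W^2.$$

The choice of $r$ gives $(r-1)/k^3\lesssim\varepsilon^{2/3}r^{-1/3}\asymp\psi_1$. Apply (8) and Lemma 5. ∎

### 4.2 The Selection Rule for $k>k_*$

In this range $\psi_1=1/(kk_*)$, and a version of Step 4 alone is enough.

**Proposition 3.** *If $k>k_*$, there is a polynomial-time rule with $\|L-L(\hat A)\|_2\lesssim n\psi_1$ for all $X\in\mathcal C$.*

*Proof.* If $k<2^{j_0+1}$, then $\psi_1\gtrsim1$ and any rule works. Otherwise choose a level with $B\le k/2$ blocks, where $B\asymp k_*$. Put $w=n/B$ and $\eta=\sigma/\sqrt w$, so that $B\eta\asymp w$. Let $\Sigma=\sum(\hat T_I+\eta)$ over this level.

In each block select $m_I=\lceil k(\hat T_I+\eta)/(2\Sigma)\rceil$ evenly spaced indices, or all its indices if $m_I\ge|I|$. At most $k/2+B\le k$ indices are used.

On the arc of directions whose extreme point is in $I$, Lemmas 3 and 4a) give

$$h_X-h_{\hat A}\lesssim\rho_I/m_I\lesssim(1+\nu_I/\eta)\Sigma/k.$$

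By Cauchy's formula,

$$L-L(\hat A)\lesssim\frac\Sigma k\sum_I\tau_I(1+\nu_I/\eta).$$

By (5) and Lemma 3, the last sum has bounded $L^4$ norm, and $\|\Sigma\|_4\lesssim w+B\eta\lesssim w$. Hölder's inequality gives the bound $w/k\asymp n\psi_1$. ∎

### 4.3 Lower Bounds and the Optimal Rate

We use one elementary estimate. Let $v$ be a vertex of a convex polygon, and let $O$ be its arc of outer normals, of length $\varphi$. For $u\in O$, let $\gamma(u)$ be the angular distance to the nearer end of $O$. Cut off the triangle at $v$ with legs of length $\ell$ along the two sides. Every remaining point $x$ satisfies

$$\langle v-x,u\rangle\ge\ell\sin\gamma(u)\ge\tfrac12\ell\gamma(u),\qquad\text{and}\qquad\int_O\tfrac12\ell\gamma(u)\,du=\tfrac18\ell\varphi^2. \tag{13}$$

Indeed, the first inequality holds at both ends of the cut, and the segment from $v$ to $x$ meets the cut.

**A family of contours.** Let $p\ge3$, $1\le m\le p$ and $w\ge1$ be integers with $wp\le n/100$. Inscribe a $p$-gon $V$ in a circle, with central angles $3\pi/(2p)+\pi/(2m)$ for the first $m$ sides and $3\pi/(2p)$ for the others. Scale it to perimeter $3n/2$. Its sides are longer than $n/(2p)$, and its exterior angles $\varphi_a$ lie in $[3\pi/(2p),3\pi/4]$.

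Mark the final vertex of each of the first $m$ sides. At a marked vertex, $\pi/(4m)\le\varphi_a\le2\pi/m$. Cut off an isosceles triangle there with base $4w$. Its legs are shorter than $6w$, and its height is

$$d_a=2w\tan(\varphi_a/2)\asymp w/m.$$

Place points at the integer coordinates $s=-2w,\dots,2w$ of the base. Choose an integer $\omega_a\in[-w,w]$. Let $f_{\omega_a}$ be the piecewise linear function with nodes $f_{\omega_a}(\pm2w)=0$ and $f_{\omega_a}(\omega_a)=1$. Move point $s$ outwards, perpendicularly to the base, by $Hf_{\omega_a}(s)$, where $H=w/(4m)$. We call the result a *tent* with apex $\omega_a$.

The absolute slopes of a tent lie between $1/(12m)$ and $1/(4m)$, and the latter is less than $\tan(\varphi_a/2)$. So the new polygon is convex and lies in $V$. Its tent edges have lengths in $[1,2]$.

A remaining straight piece of length $l$ can be divided into any number of equal edges from $\lceil l/2\rceil$ to $\lfloor l\rfloor$, with lengths in $[1,2]$. The attainable totals include all integers from $3n/4+p$ to $3n/2-12wm-p$, and hence include $n-4wm$. Fix such a division independently of $\omega$. We obtain contours $X^\omega\in\mathcal C$.

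Suppose also that $w\le(\sigma m)^{2/3}$. If two parameters $\omega$ differ in one coordinate, the Kullback–Leibler divergence between the laws of the observations is at most $4wH^2/(2\sigma^2)\le1/8$. By Pinsker's inequality,

$$\text{their total variation distance is at most }1/4. \tag{14}$$

**Proposition 4.** *There is an absolute constant $c_1\in(0,1/100]$ with the following property. If integers $1\le m\le k$ and $w\ge1$ satisfy*

$$w\le(\sigma m)^{2/3},\qquad w/m^2\le c_1n/k^3,$$

*then every rule has $\sup_{X\in\mathcal C}\mathbf E[R(\hat A)]\gtrsim w/m$.*

*Proof.* Use the construction with $p=k$, noting that $wk\le c_1n$. Let the $\omega_a$ be independent and uniform on $\{-w,w\}$. Put $\beta=w/m^2$ and $\ell=n/(4k)$.

The *cell* of a vertex $v_a$ of $V$ consists of the indices in its corner triangle with legs $\ell$. These $k$ cells are disjoint, contain their tents, and do not depend on $\omega$. Let $O_a$ be the normal arc of $V$ at $v_a$. For a nonempty $A$, Cauchy's formula gives

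$$P(V)-L(A)=\sum_aF_a(A),\qquad F_a(A)=\int_{O_a}\min_{i\in A}\langle v_a-x_i,u\rangle\,du\ge0.$$

Let $A^\circ$ consist of the apices and the unmarked vertices. It has $k$ elements. Put $g_a=2\sin(\varphi_a/2)$. Then $F_a(A^\circ)=0$ at unmarked vertices, and $F_a(A^\circ)\le g_a(d_a-H)\le C\beta$ at marked ones. For $|A|\le k$ we have

$$R(A)\ge\sum_aE_a,\qquad E_a=F_a(A)-F_a(A^\circ).$$

*Cells not containing exactly one selected index.* An empty cell has $E_a\ge n/(2k^3)-C\beta$ by (13). A cell with several selected indices has $E_a\ge-C\beta$. Since there are $k$ cells, those of the second kind are no more numerous than the empty ones. For small $c_1$, the sum of $E_a$ over both kinds is therefore at least $\beta$ times their number.

*Cells containing one selected index.* If the cell is unmarked, then $E_a\ge0$. Suppose it is marked, with selected point $x$. Put $q(u)=\langle v_a-x,u\rangle$, and let $u_a$ be the midpoint of $O_a$. Since $q$ is linear and nonnegative on $O_a$, reflection about $u_a$ shows that

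$$q\le2q(u_a)\ \text{ on }O_a,\qquad\int_{O_a}q\,du=g_aq(u_a).$$

Let $\tilde q=q\min\{1,d_a/q(u_a)\}$. Then $\tilde q\le\min\{q,2d_a\}$. By (13), the integrand of $F_a(A)$ is at least $\tilde q$ outside a set of measure at most $8d_a/\ell$. Hence

$$F_a(A)\ge g_a\min\{q(u_a),d_a\}-16d_a^2/\ell.$$

The minimum equals $d_a-Hf$, where $f=f_{\omega_a}(s)$ if $x$ is point $s$ of the tent, and $f=0$ otherwise. It follows that

$$E_a\ge g_aH(1-f)-Cc_1\beta,\qquad g_aH\gtrsim\beta.$$

Now estimate $\omega_a$ by $\hat\omega_a=w\operatorname{sign}s$ if the cell contains exactly one selected index and this is a tent point $s\ne0$. Put $\hat\omega_a=w$ in all other cases. In a cell with one selected index, a wrong estimate implies $f\le2/3$. The two cases together give

$$R(\hat A)\ge c\beta\sum_{a=1}^m\mathbf 1\{\hat\omega_a\ne\omega_a\}-Cc_1\beta m,$$

with $c$ and $C$ independent of $c_1$. By (14), each estimate is wrong with probability at least $3/8$. For small $c_1$, the average of $R(\hat A)$ is thus at least a constant times $\beta m=w/m$. ∎

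**Proposition 5.** *If $k\ge18k_*$, every rule has $\sup_{X\in\mathcal C}\mathbf E[R(\hat A)]\gtrsim n/(kk_*)$.*

*Proof.* Use the construction with $p=m=3\lceil k_*\rceil$ and $w=\lfloor c_1n/m\rfloor$. Then $1\le w\le n/k_*\le(\sigma m)^{2/3}$. Each contour has $3m\le k$ corners, so $R(A)=L-L(A)$.

Let the $\omega_a$ be independent and uniform on $\{-w,\dots,w\}$. Put $\ell=\lfloor mw/(16k)\rfloor$. For small $c_0$ we have $1\le\ell\le w$ and $\ell\asymp n/k$. Call an apex *missed* if no selected index is at index distance less than $\ell$ from it. By (13) and Cauchy's formula, each missed apex contributes at least $c\ell/m^2$ to $R(\hat A)$. These contributions come from disjoint normal arcs.

Fix a tent $a$ and all the other apices. For $|s|\le w$, let $\mathcal H_s$ be the event that at most $4k/m$ indices of this tent are selected and one of them is at distance less than $\ell$ from $s$. At most $8\ell k/m\le w/2$ of these events occur together. Their average probability under $\omega_a=0$ is therefore at most $1/4$. By (14), the event $\mathcal H_{\omega_a}$ has probability at most $1/2$ under the prior.

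At most $m/4$ tents contain more than $4k/m$ selected indices. So the expected number of missed apices is at least $m/4$, and the average of $R(\hat A)$ is at least a constant times $\ell/m\asymp n/(kk_*)$. ∎

**Theorem 1.** *For every $\Lambda\ge2$ there are $c_0,c,C>0$ such that the following holds under (4), with*

$$\psi_1=\min\{\varepsilon^{2/3},\ \varepsilon^{1/2}k^{-3/4},\ \varepsilon^{2/5}k^{-1}\}.$$

*a) There is a deterministic polynomial-time selection rule such that, for every $X\in\mathcal C$,*

$$(\mu_k^*-\mathbf E[\mu(\hat A)])^2+\mathbf{Var}[\mu(\hat A)]\le C\psi_1^2.$$

*b) For every selection rule, possibly randomized, there is $X\in\mathcal C$ with*

$$\mu_k^*-\mathbf E[\mu(\hat A)]\ge c\psi_1.$$

*Proof.* Part a) follows from (3), Corollary 1 and Proposition 3.

By Proposition 5, it suffices to prove b) for $k<18k_*$. Put $m_0=c_1^{-3/4}k^{9/4}\varepsilon^{1/2}$. The inequality $m\ge m_0$ is equivalent to $(\sigma m)^{2/3}\le c_1nm^2/k^3$.

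If $m_0\le k$, apply Proposition 4 with $m=\lceil m_0\rceil$ and $w=\lfloor(\sigma m)^{2/3}\rfloor$. Then $w/m\gtrsim n\varepsilon^{2/3}m^{-1/3}\gtrsim n\psi_1$.

If $m_0>k$, apply it with $m=k$ and $w=\lfloor c_1n/k\rfloor\ge1$. Then $w/m\gtrsim n/k^2\gtrsim n/(kk_*)\ge n\psi_1$.

In both cases, divide by $L\asymp n$. ∎

## 5 Stable Extraction of Features from a Contour of Bounded Total Curvature

For an index interval $S=[a,b]$, let $\tau_S$ be the turning of its arc. For any points $z_a,\dots,z_b$, define their deviation from the chord by

$$d_S(z)=\min_{0=\lambda_a\le\dots\le\lambda_b=1}\ \max_{i\in S}|z_i-(1-\lambda_i)z_a-\lambda_iz_b|.$$

Clearly $|d_S(z)-d_S(z')|\le2\max_{i\in S}|z_i-z_i'|$. The first inequality below is an elementary version of the length inequality of Cohen-Steiner and Edelsbrunner [6].

**Lemma 6.** *The length of the arc $S$ exceeds that of its chord by at most $\tau_Sd_S(x)$. Moreover, $d_S(x)\le2\Lambda(b-a)\min\{\tau_S,1\}$.*

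*Proof.* Let $z_i$ be the optimal points of the chord, and put $t_i=e_i/|e_i|$. The excess length is at most

$$\sum_{a\le i<b}\langle e_i-(z_{i+1}-z_i),t_i\rangle=\sum_{a<i<b}\langle x_i-z_i,t_{i-1}-t_i\rangle\le\tau_Sd_S(x).$$

For the second claim, take $\lambda_i$ proportional to arc length. The arc has length at most $\Lambda(b-a)$, and all its edges are within angle $\tau_S$ of the first. ∎

Put $G=\log(e+\varepsilon^{-2}k^{-3})$ and $w_0=(\sigma^2G)^{1/3}\ge1$. Then $n\psi_2=\min\{w_0,n/k\}$.

**Proposition 6.** *There is a deterministic polynomial-time rule with $\|R(\hat A)\|_2\lesssim n\psi_2$ for all $X\in\mathcal T_K$.*

*Proof.* By Lemma 6, $k$ evenly spaced indices lose $O(n/k)$ of the length. So assume $w_0<n/k$, and put $w=\lceil w_0\rceil$ and $B=1+\lceil n/(kw)\rceil$. Since $w\ge\sigma^{2/3}$, we have $\log B\lesssim G\le w^3/\sigma^2$.

Partition the indices into runs of between $w$ and $2w$ consecutive elements. Let $\hat x_i$ be the observed centroid of the run containing $i$. Then $|\hat x_i-x_i|\le2\Lambda w+|\zeta|$, where the mean noise $\zeta$ of the run satisfies

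$$\mathbf P(|\zeta|>sw)\le\exp(-s^2w^3/2\sigma^2)\le B^{-cs^2}. \tag{15}$$

*Case $k\le8B^2$.* There are $O(B^3)$ runs. By (15), $\mathcal E=\max_i|\hat x_i-x_i|$ satisfies $\|\mathcal E\|_2\lesssim w$. Maximize

$$\sum_{j=1}^p\langle\hat x_{i_j},t_{j-1}-t_j\rangle$$

over $p\le k$, indices $i_1<\dots<i_p$ and unit vectors $t_1,\dots,t_p$, with $t_0=t_p$. Require the polar angles of the $t_j$ to be multiples of $2\pi/n$, and require $\sum_j\angle(t_{j-1},t_j)\le K+2\pi$. Select the maximizing indices. For each $t_0$, this is a dynamic program on the current index, direction, number of vertices and accumulated angle.

Replacing $\hat x$ by $x$ changes the sum by at most $(K+2\pi)\mathcal E$. It then equals $\sum\langle x_{i_{j+1}}-x_{i_j},t_j\rangle$, which is at most the length of the selected polygon.

By Milnor [9], a polygon inscribed in a closed polygon has no larger total curvature. So an optimal $k$-point set, with consecutive coincident points removed and edge directions rounded to the grid, is feasible. Its true sum is at least $L\mu_k^*-\pi L/n$. Therefore $R(\hat A)\le2(K+2\pi)\mathcal E+\pi\Lambda$, as required.

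*Case $k>8B^2$.* Select $\lfloor k/2\rfloor$ evenly spaced indices. They cut the contour into intervals $S$ of at most $4n/k$ edges. To *refine* an interval means to select every $w$th index in it, which takes at most $4B$ new indices.

Refine the $p=\lfloor k/(8B)\rfloor$ intervals with the largest $d_S(\hat x)$. At most $k$ indices are used, and $B\le p\asymp k/B$. The numbers $d_S(\hat x)$ are values of convex programs. Computing them to within $1$ suffices, as this adds only $O(1)$ to (16) below.

Let $\mathcal E_S=\max_{i\in S}|\hat x_i-x_i|$, and let $\bar{\mathcal E}$ be its average over the refined intervals. Each $S$ meets $O(B)$ runs. By (15), $\|(\mathcal E_S-C_2w)_+\|_2\lesssim w/B$ for a large constant $C_2$. Since

$$\bar{\mathcal E}\le C_2w+\frac1p\sum_{\text{all }S}(\mathcal E_S-C_2w)_+,$$

both $\|\mathcal E_S\|_2$ and $\|\bar{\mathcal E}\|_2$ are $O(w)$.

Lemma 6 gives $\sum_Sd_S(x)\lesssim n/k\le pw$. If $S$ is not refined, then $d_S(\hat x)$ is at most the average of the refined values. Hence

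$$d_S(x)\le2\mathcal E_S+2\bar{\mathcal E}+\frac1p\sum_{S'}d_{S'}(x)\lesssim\mathcal E_S+\bar{\mathcal E}+w. \tag{16}$$

By Lemma 6, such an interval loses at most $\tau_Sd_S(x)$, and a refined one loses $O(\tau_Sw)$. Thus

$$L-L(\hat A)\lesssim\sum_S\tau_S(\mathcal E_S+\bar{\mathcal E}+w).$$

The weights $\tau_S$ are not random and have sum at most $K$. Minkowski's inequality finishes the proof. ∎

**Proposition 7.** *If $k\ge6$, every rule has $\sup_{X\in\mathcal T_K}\mathbf E[R(\hat A)]\gtrsim n\psi_2$.*

*Proof.* Take an equilateral triangle of side $\lceil n/3\rceil$. Divide one side into unit edges. Divide the other two into edges with lengths in $[1,2]$, so that there are $n$ edges in all. Let $P_0$ be the law of the observations for this contour.

Put $\alpha=\min\{1,(K-2\pi)/4\}$ and $w=\lceil c_2\min\{w_0,n/k\}\rceil$, with $c_2$ small. On the first side, move point $i$ outwards by $\alpha(w-|i-\omega|)_+$. Let $\omega$ be uniform among the indices for which this tent lies strictly inside the side. There are at least $n/10$ of them. The resulting contours are simple hexagons in $\mathcal T_K$, so $\mu_k^*=1$.

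If no selected index is at distance less than $w$ from $\omega$, monotonicity of length gives

$$R(\hat A)\ge2w(\sqrt{1+\alpha^2}-1)\gtrsim w.$$

Let $q$ be the probability of the opposite event. It suffices to prove $q\le1/2$.

If the observations had law $P_0$ independently of $\omega$, that event would have probability at most $q_0=20kw/n$. The divergence of the actual joint law from this one is at most $w^3/\sigma^2$. Applying the data processing inequality to the indicator of the event gives

$$q\log(1/q_0)\le w^3/\sigma^2+\log2.$$

If $w=1$, the right side is at most $1+\log2$ and $q_0\le20c_0$. So $q\le1/2$ for small $c_0$.

Otherwise $w\le2c_2\min\{w_0,n/k\}$, and the right side is at most $8c_2^3G+\log2$. Since $(n/(kw_0))^3=(e^G-e)/G$, we also have

$$\log(1/q_0)\ge\log\frac1{40c_2}+\frac G6-C$$

with an absolute constant $C$. Thus $q\le1/2$ for small $c_2$. ∎

Propositions 6 and 7, together with (3), prove the second main result.

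**Theorem 2.** *For every $\Lambda\ge2$ and $K>2\pi$ there are $c_0,c,C>0$ such that the following holds under (4), for $k\ge6$ and*

$$\psi_2=\min\{(\varepsilon^2\log(e+\varepsilon^{-2}k^{-3}))^{1/3},\ k^{-1}\}.$$

*a) There is a deterministic polynomial-time selection rule such that, for every $X\in\mathcal T_K$,*

$$(\mu_k^*-\mathbf E[\mu(\hat A)])^2+\mathbf{Var}[\mu(\hat A)]\le C\psi_2^2.$$

*b) For every selection rule, possibly randomized, there is a simple contour $X\in\mathcal T_K$ with*

$$\mu_k^*-\mathbf E[\mu(\hat A)]\ge c\psi_2.$$

The theorems also determine the total loss of informativeness.

**Corollary 2.** *Under the assumptions of Theorems 1 and 2, respectively,*

$$\inf_{\hat A}\sup_{X\in\mathcal C}\mathbf E[1-\mu(\hat A)]\asymp\frac1{k^2}+\frac{\varepsilon^{2/5}}k,\qquad \inf_{\hat A}\sup_{X\in\mathcal T_K}\mathbf E[1-\mu(\hat A)]\asymp\frac1{k^2}+\psi_2.$$

*Proof.* A contour of total curvature at most $K$ can be cut at $k$ or fewer vertices into arcs of turning at most $K/k$. Lemma 6 then gives $1-\mu_k^*\lesssim k^{-2}$ in both classes. For the regular $n$-gon, $\mu_k^*\le k\sin(\pi/k)/(n\sin(\pi/n))$, so $1-\mu_k^*\gtrsim k^{-2}$. Combine these bounds with the theorems, noting that $\psi_1\le\varepsilon^{2/5}/k\le k^{-2}$ when $k\le k_*$. ∎

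*Example 1.* Consider a contour of unit size, so that $\Delta=1/n$. Let $\sigma$ be fixed, allow constants to depend on it, and let $n\to\infty$. Then $\varepsilon=\sigma/\sqrt n$, and the minimax regret for convex contours is as follows.

| Number of features | Order of the regret |
|---|---|
| $3\le k\le n^{1/9}$ | $n^{-1/3}$ |
| $n^{1/9}\le k\le n^{1/5}$ | $n^{-1/4}k^{-3/4}$ |
| $n^{1/5}\le k\le c_0n$ | $n^{-1/5}k^{-1}$ |

By Corollary 2, the worst-case loss keeps its noiseless order $k^{-2}$ exactly when $k\lesssim n^{1/5}$. In $\mathcal T_K$ this holds exactly when $k\lesssim(n/\log n)^{1/6}$.

For $k\ge n^{1/3}$, no rule on $\mathcal T_K$ has a better worst-case order than evenly spaced indices, which ignore the observations. At $k\asymp n^{1/3}$ the regret is $n^{-1/3}$ in that class, against $n^{-8/15}$ for convex contours.

## 6 Summary and Conclusions

We have determined how much informativeness by length must be lost when $k$ features are selected from a noisy contour. The results are sharp up to constants for convex contours with $k\ge3$, and for contours of total curvature at most a fixed $K>2\pi$ with $k\ge6$. They assume comparable edge lengths, independent Gaussian noise of known level, and the range (4). The rules run in polynomial time and bound the variance of the informativeness together with its mean loss.

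Three natural cases are not covered: noise much smaller than the spacing, rules that do not know the noise level, and the measure of informativeness by area.
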